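\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}

\title{The price of adaptive inference for a concave distribution function with mixed case interval censored data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under mixed case interval censoring, an event time is only located between two consecutive inspections. We ask how short a confidence interval for its distribution function can be if it must cover, in finite samples, for every concave distribution function. The benchmark at $F$ is the smallest expected length that such an interval can have at $F$. With one inspection per subject, a single band attains this benchmark at all $F$, up to logarithmic factors. We show that with two inspections this can fail by a power of the sample size $n$, and we determine the power. Over inspection schemes on a bounded horizon whose reciprocal gaps sum to $O(n)$, the worst loss is $n^{1/10+o(1)}$. Without concavity it is $n^{1/6+o(1)}$, over all schemes with polynomially many inspections. The lower bounds hold for a specially constructed, fixed distribution of the inspection times, at a point depending on $n$, and they apply to point estimators as well. The upper bounds are attained by explicit bands that are valid for every scheme and sample size. The concave band uses the marginal likelihood of a Dirichlet mixture of uniform distributions.
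\end{abstract}

\section{Introduction}
In many follow-up studies a subject is seen only at a few visits. The time $X$ of an event, such as an infection, is then known only to lie between two of them. If the number and the timing of the visits vary over subjects, the data are called \emph{mixed case interval censored}. We consider confidence statements about the distribution function $F$ of $X$, mainly under the assumption that $F$ is concave.

How well $F(x)$ can be determined depends on $F$ and on the visits, so no single rate of convergence describes the problem. A finer standard is the following. Among all intervals that cover for every concave distribution function, take the one with the smallest expected length at the true $F$. This interval depends on $F$, so it cannot be used. In shape constrained regression, however, one and the same interval is nearly as short as it at every true function. This is a precise sense in which shape constraints remove the need for tuning. We study whether the same holds for interval censored data.

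\subsection{Related literature}
Schick and Yu (2000) proved consistency of the maximum likelihood estimator in the mixed case model. Under concavity, D\"umbgen, Freitag and Jongbloed (2004) obtained the uniform rate $(\log n/n)^{2/5}$ for current status data, that is, for one inspection. D\"umbgen, Freitag-Wolf and Jongbloed (2006) proved consistency in the mixed case. Our starting point is Jongbloed, van der Meulen and Pang (2019), who prove posterior consistency for mixtures of uniform distributions. They propose pointwise credible sets because frequentist regions tend to need tuning, and they do not study coverage.

Asymptotic confidence intervals for interval censored data are given by Banerjee and Wellner (2005), Sen and Banerjee (2007) and Groeneboom and Hendrickx (2016), and fiducial intervals by Cui, Hannig and Kosorok (2021). Kim, Fay and Proschan (2018) construct intervals for current status data that are valid in finite samples. Deng, Han and Sen (2020) obtain tuning-free asymptotic intervals in several models with convexity constraints.

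Finite sample bands under shape constraints, obtained by inverting many local tests, appear in Hengartner and Stark (1995) and D\"umbgen (2003). The work closest to ours is Cai, Low and Xia (2013). They use the benchmark described above and express it through a local version of the modulus of continuity of Donoho and Liu (1991). They attain it up to a constant for monotone and for convex functions in Gaussian noise. Cai and Low (2015) give the counterpart for point estimation of a convex function.

\subsection{Contribution}
We show that this theory extends to one inspection, up to logarithms, and can fail for two. For a certain fixed density of two inspection times, we find concave distribution functions at each of which the benchmark is at most $n^{-1/2+o(1)}$, at a point $x_n$. Yet no estimator of $F(x_n)$, Bayesian or otherwise, improves on $n^{-2/5-o(1)}$ at all of them. The loss is therefore at least $n^{1/10-o(1)}$.

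We then construct a band that covers for every scheme and every $n$. It loses at most $n^{1/10}$ times a power of $\log n$ whenever the reciprocal gaps sum to $O(n)$, so the exponent is exact. It loses only logarithms if close inspections are evenly spread and the density of $F$ is bounded away from zero. Without concavity the exact exponent is $1/6$, for any polynomial number of inspections and with no condition on the gaps. We do not determine the exponent under concavity when the gaps are unrestricted.

The main new idea is an inspection scheme shaped like a tree, along which the shape constraint passes information from many distant inspections to one point. Its analysis uses two known devices: flows of small energy on trees (see Lyons and Peres, 2016), and priors with matching moments (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011).

\subsection{Outline}
Section 2 describes the model, the benchmark and the bands. Section 3 states and proves the theorems. Section 4 comments on computation. The lemmas are proved in the appendix.

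\section{Model, likelihood and confidence bands}
\subsection{Model and likelihood}
Let $\cF_1$ be the set of all distribution functions on $(0,\infty)$, and $\cF_2$ the set of those that are concave on $[0,\infty)$. Let $n\ge2$. Subject $i$ is inspected at $0<T_{i,1}<\dots<T_{i,K_i}\le1$, where $K_i\ge1$. These times form the \emph{design}, and we condition on it throughout. Given the design, $X_1,\dots,X_n$ are independent with distribution function $F$.

Put $T_{i,0}=0$ and $T_{i,K_i+1}=\infty$. The intervals $(T_{i,j-1},T_{i,j}]$ are called \emph{cells}. Cells of different subjects are counted separately. A cell is \emph{inner} if both its endpoints are inspection times. For each cell $I$ of subject $i$ we observe $\Delta_I=1\{X_i\in I\}$. With $F(I)$ the increment of $F$ over $I$, define the likelihood and a Hellinger distance by
\[
L(F)=\prod_IF(I)^{\Delta_I},\qquad H^2(F,G)=\sum_I\big(\sqrt{F(I)}-\sqrt{G(I)}\big)^2 .
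\]
Let $N$ be the number of cells, and let
\[
R=\sum_{i=1}^n\sum_{j=1}^{K_i}\frac1{T_{i,j}-T_{i,j-1}}
\]
be the sum of the reciprocal gaps. Then $R\ge\max(n,N/2)$, and all cells have length at least $1/R$.

We fix $\alpha\in(0,1/2)$. The symbols $\lesssim$, $\asymp$ and $O$ hide constants that depend only on $\alpha$ and on the prior below. We often use
\begin{equation}\label{eq:elem}
(\sqrt{p+u}-\sqrt p)^2\le\min(u^2/p,\,|u|).
\end{equation}

\subsection{The benchmark}
Let $r\in\{1,2\}$ and $x>0$. An interval is \emph{honest} for $\cF_r$ if it contains $F(x)$ with $\PP_F$-probability at least $1-\alpha$, for all $F\in\cF_r$. A band is honest if this holds simultaneously in $x$. Define
\[
\omega_r(F,x)=\sup\{|G(x)-F(x)|:\ G\in\cF_r,\ H(F,G)\le1\}.
\]
Since $\cF_r$ and $H^2(F,\cdot)$ are convex,
\begin{equation}\label{eq:conv}
|G(x)-F(x)|\le\max\{1,H^2(F,G)\}\,\omega_r(F,x),\qquad F,G\in\cF_r .
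\end{equation}
As $H^2\le2n$ and some $G$ has $|G(x)-F(x)|\ge1/3$, this gives $\omega_r\ge1/(6n)$. The next lemma, which is of a standard type, identifies $\omega_r$ as the benchmark.

\begin{lem}\label{lem:oracle}
For every design, $F\in\cF_r$ and $x>0$, the infimum of the expected length under $F$, over all intervals that are honest for $\cF_r$, is $\asymp\omega_r(F,x)$.
\end{lem}

For a band $B$ with width $|B(x)|$ at $x$, put
\[
W_r(B,F)=\EE_F\sup_{x>0}\frac{|B(x)|}{\omega_r(F,x)},\qquad
\cP_r=\inf_{B\text{ honest}}\ \sup_{F\in\cF_r}W_r(B,F).
\]
We call $\cP_r$ the \emph{price of adaptation} of the design.

\subsection{Prior specification and construction of the bands}
As in Jongbloed, van der Meulen and Pang (2019), let $\Pi$ be the law of $F_P(x)=\int\min(x/\theta,1)\,dP(\theta)$, where $P$ is a Dirichlet process with fixed concentration parameter. We assume that its base density is at least $c\min(\theta,1/\theta)^{c'}$ for some $c,c'>0$. The Gamma mixture of Pareto densities used in that paper satisfies this with $c'=2$.

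For a set $A$ of cells, write $Y_A=\sum_{I\in A}\Delta_I$ and $F(A)=\sum_{I\in A}F(I)$. Let $\cA$ consist of the following sets.
\begin{enumerate}
\item \emph{Rectangles.} For intervals $J,J'\subset[0,\infty]$, take the cells with left endpoint in $J$ and right endpoint in $J'$.
\item \emph{Status sets.} For an interval $J$, let $n_J$ be the number of subjects inspected in $J$, and let $t_i$ be the first such inspection of subject $i$. The sets $A_J^-$ and $A_J^+$ consist of the cells of these subjects to the left and to the right of $t_i$. Thus $F(A_J^-)=\sum_iF(t_i)=n_J-F(A_J^+)$.
\item \emph{Covers.} For intervals $S\subset S^+\subset(0,\infty)$, let $D=\min_{y\in S}\#\{I:y\in I\subset S^+\}$. Take one inclusion-minimal set of cells contained in $S^+$ that covers every point of $S$ at least $D$ times.
\end{enumerate}
A cover contains no point more than $2D$ times. Indeed, among its cells through a given point, the $D$ that reach furthest left and the $D$ that reach furthest right make all others redundant. We let the choice of a cover depend only on the position of $S$ and $S^+$ relative to the inspection times. Then $|\cA|\lesssim N^4$.

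With $z^2=\log(4|\cA|/\alpha)$, define
\begin{align*}
\cC_1&=\big\{G\in\cF_1:\ |\sqrt{Y_A}-\sqrt{G(A)}|\le z\text{ for all }A\in\cA\big\},\\
\cC_2&=\Big\{G\in\cC_1\cap\cF_2:\ L(G)\ge\tfrac\alpha2\textstyle\int L\,d\Pi\Big\}.
\end{align*}
The last condition is the mixture likelihood ratio of Robbins (1970). Both sets are convex, so $B_r(x)=\{G(x):G\in\cC_r\}$ is an interval, possibly empty. These are our bands.

\section{The price of adaptation}
Our main result is the lower bound.

\begin{thm}\label{thm:lower}
Let $r\in\{1,2\}$. There are a distribution $Q$ on $\{0<t_1<t_2\le1\}$ with $\int\{t_1^{-1}+(t_2-t_1)^{-1}\}\,dQ<\infty$, points $x_n\in(1/4,1/2)$, finite sets $\cH_n\subset\cF_r$ and numbers $\kappa_n=\exp\{C(\log n)^{3/4}\}$ with the following property. Suppose that $K_i=2$ and that the pairs of inspection times are drawn independently from $Q$. Then, almost surely, for all large $n$:
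\begin{enumerate}
\item[(i)] $\omega_r(F,x_n)\le\kappa_n\,n^{-1/2}$ for all $F\in\cH_n$;
\item[(ii)] every estimator $\hat F$ satisfies
\[
\max_{F\in\cH_n}\PP_F\big(|\hat F(x_n)-F(x_n)|\ge\kappa_n^{-1}n^{-r/(2r+1)}\big)\ge1/3;
\]
\item[(iii)] every interval for $F(x_n)$ with coverage at least $1-\alpha$ on $\cH_n$ has expected length at least $\kappa_n^{-1}n^{-r/(2r+1)}$ at some $F\in\cH_n$.
\end{enumerate}
For $r=2$, $Q$ can be taken to have a density, and the members of $\cH_n$ have densities between $1/e$ and $1$ on $(0,1]$.
\end{thm}

The procedures in this theorem may depend on $Q$ and on $\cH_n$. The next result gives matching upper bounds.

\begin{thm}\label{thm:upper}
For every design, $B_r$ is honest for $\cF_r$, and
\[
\sup_{F\in\cF_1}W_1(B_1,F)\lesssim n^{1/6}\log N,\qquad
\sup_{F\in\cF_2}W_2(B_2,F)\lesssim R^{1/10}(\log R)^{3/2}.
\]
\end{thm}

In Theorem \ref{thm:lower} we have $N=3n$, and $R/n$ converges almost surely to a finite constant. The two theorems therefore give the exponents.

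\begin{cor}
For every sufficiently large constant $C$,
\[
\sup_{\text{designs with }R\le Cn}\cP_2=n^{1/10+o(1)},\qquad
\sup_{\text{designs with }N\le n^C}\cP_1=n^{1/6+o(1)}.
\]
Both orders are attained with two inspections per subject.
\end{cor}

The same bands do much better on familiar designs. Call a design \emph{$\Lambda$-spread} if, for all intervals $J$ and all $\gamma\in(0,1]$, at most $\Lambda(\gamma n_J+\log N)$ inner cells of length at most $\gamma$ have an endpoint in $J$.

\begin{thm}\label{thm:easy}
If $K_i=1$ for all $i$, then $W_r(B_r,F)\lesssim(\log n)^r$ for all $F\in\cF_r$. If the design is $\Lambda$-spread and $F\in\cF_2$ has density at least $\beta>0$ on $(0,1)$, then
\[
W_2(B_2,F)\lesssim(1+\Lambda/\beta)(\log N)^3 .
\]
\end{thm}

For example, suppose that the $K_i$ are bounded and that the times are ordered independent draws from a distribution $\Xi$ with bounded density on $(0,1]$. A subject is inspected in $J$ with probability at least $\Xi(J)$. It has a cell of the kind counted above with probability at most a constant times $\gamma\,\Xi(J)$. Apply Chernoff's bound to dyadic $\gamma\ge1/n$ and to intervals with endpoints at the $(j/n)$-quantiles of $\Xi$. It follows that the design is $\Lambda$-spread for a constant $\Lambda$, with probability tending to one.

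\subsection{Proof of the lower bound}
We first construct the design and two priors. A short inner cell measures an increment of $F$ very accurately. The shape constraint gives an inequality between the end of one such cell and the start of the next. By linking cells into a tree, we trap $F(x_n)$ between a maximum and a minimum over the leaves. An interval tailored to $F$ can average over the leaves at which these bounds are attained. The priors hide which leaves these are.

\medskip\noindent\emph{The design.}
For integers $s\ge s_0$, with $s_0$ large, put
\[
b=b_s=2^{s^3},\qquad h=b^{-s-1},\qquad y_s=\tfrac14+\tfrac1s .
\]
Number the $b$-ary tree of depth $s$ so that the root is $0$ and the children of $v$ are $bv+1,\dots,bv+b$. Write $v'$ for the parent of $v$. A vertex at depth $k$ satisfies $v<2b^k$. Give half of the children of the root the sign $\sigma_v=1$ and the others the sign $-1$, and let descendants inherit the sign.

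Vertex $v$ has \emph{centre} $c_v=y_s+4vh$. Its \emph{flanks} are the points $c_v\pm h$ if $r=2$, and the single point $c_v-h$ if $r=1$. In both cases,
\begin{equation}\label{eq:shape}
G(c_v)\ge\text{the mean of $G$ over the flanks of }v,\qquad G\in\cF_r .
\end{equation}
If $\sigma_v=1$, let $\In(v)$ be the set of flanks and $\Out(v)=\{c_v\}$. If $\sigma_v=-1$, interchange the two. Put $\Out(0)=\{y_s\}$. The \emph{window} $[y_s-2h,\max_vc_v+2h]$ has length at most $9/b$. Hence the windows for different $s$ are disjoint subsets of $(1/4,1/2)$.

Let $Q_s$ be uniform on the following pairs of times.
\begin{itemize}
\item For $v\ne0$, all pairs in $\Out(v')\times\In(v)$. These \emph{belong to} $v'$. Their gaps lie between $vh$ and $6vh$.
\item For a leaf $v$, all pairs in $\Out(v)\times\{3/4\}$. These belong to $v$.
\end{itemize}
There are between $b^s$ and $10b^s$ pairs. The mean of $t_1^{-1}+(t_2-t_1)^{-1}$ under $Q_s$ is at most $8+b^{-s}\sum_{v\neq 0}4/(vh)\lesssim bs^4$. Let $Q=\sum_sq_sQ_s$ with $q_s$ proportional to $b_s^{-2}$. Then $Q$ has the required finite moment.

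Given $n$, let $s$ be the largest integer with $b_s^{(2r+1)s+3}\le n$, and put $x_n=y_s$. Let $\nu$ be the expected number of subjects at each pair of $Q_s$, and put $\eta=b^{-3}\nu^{-1/2}$. For large $n$,
\begin{equation}\label{eq:sizes}
n=b^{(2r+1)s+O(1)},\quad b^{2rs}\le\nu\le b^{2rs+O(1)},\quad \eta\le h^r/b,\quad \log b\asymp(\log n)^{3/4}.
\end{equation}
By Chernoff's bound and the Borel--Cantelli lemma, almost surely every pair of $Q_s$ has between $\nu/2$ and $2\nu$ subjects for all large $n$. We assume this from now on.

\medskip\noindent\emph{The distribution functions.}
A \emph{labelling} is a family $a=(a_v)$ with $|a_v|\le s+1$ and $\sigma_v(a_v-a_{v'})\ge0$ for $v\ne0$. Let $F_0(t)=1-e^{-t}$, and consider the grid $y_s+h\mathbb Z$ in the window. On this grid, let $F_*=F_0$, except that $F_*(c_v)$ is the mean of $F_0$ over the flanks of $v$. For $v\neq0$, let $u=a_{v'}$ on $\In(v)$ and $u=a_v$ on $\Out(v)$. Let $u=a_0$ at the centre and the flanks of the root, and $u=0$ at the other grid points. Define $F_a$ as the linear interpolant of $F_*+\eta u$ in the window, and as $F_0$ outside it.

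We check that $F_a\in\cF_r$. For $F_a$, the two sides of \eqref{eq:shape} differ by $\eta\sigma_v(a_v-a_{v'})\ge0$, and by zero at the root. If $r=2$, the slope of $F_*$ drops by at least $h/(2e)$ at every grid point other than a centre. The term $\eta u$ changes this drop by at most $4(s+1)\eta/h=o(h)$. If $r=1$, all grid increments not covered by \eqref{eq:shape} are at least $h/e-2(s+1)\eta>0$. In both cases $F_a$ is $3$-Lipschitz. For $r=2$ it is concave and equals $F_0$ near $0$ and $1$, which gives the stated bounds on its density.

\medskip\noindent\emph{The priors.}
Fix $\theta\in\{-1/2,1/2\}$ and put $p=(s+2)^{-2s-3}$. For $v$ at depth $k\ge1$, let $\pi_v^0$ be uniform on the points
\[
z_j=\sigma_v\{k+j/(s+1)\},\qquad j=0,\dots,s+1 .
\]
The Lagrange basis polynomials $l_j$ for these points satisfy $|l_j(\theta)|\le(s+2)^{2s+2}$. Therefore
\[
\pi_v^1=\pi_v^0+p\Big(\delta_\theta-\sum_jl_j(\theta)\delta_{z_j}\Big)
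\]
is a probability measure. It has mass $p$ at $\theta$, and its first $s+1$ moments are those of $\pi_v^0$.

Call $v$ \emph{tight} if $a_v=\theta$. Put $a_0=\theta$ and draw the labels generation by generation, independently given the previous generation. Use $\pi_v^1$ if $v'$ is tight, and $\pi_v^0$ otherwise. A tight vertex then has a tight parent, and any other vertex at depth $k$ has $\sigma_va_v\ge k\ge\sigma_va_{v'}$. So $a$ is a labelling.

Call $a$ \emph{rich} if the root has at least $pb/4$ tight children of each sign, and every other tight vertex that is not a leaf has at least $pb/4$ tight children. This fails with probability at most $4b^se^{-pb/16}\to0$. The following two lemmas are proved in the appendix.

\begin{lem}\label{lem:rigid}
Let $n$ be large, let $a$ be rich, and let $G\in\cF_r$. Suppose that the subjects drawn from $Q_s$ contribute at most $4$ to $H^2(F_a,G)$. Then $|G(y_s)-F_a(y_s)|\le b^{1-s/2}\nu^{-1/2}$.
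\end{lem}

\begin{lem}\label{lem:hide}
The total variation distance between the marginal laws of the data for $\theta=1/2$ and for $\theta=-1/2$ tends to zero.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\cH_n$ consist of the $F_a$ with $a$ rich and in the support of one of the two priors. Lemma \ref{lem:rigid} and \eqref{eq:sizes} give (i).

Condition both priors on $a$ being rich. The marginal laws of the data are still at distance $o(1)$. The value $F_a(x_n)=F_*(x_n)+\eta\theta$ is constant under each prior, and the two values differ by $\eta$. So, for any estimator, the two probabilities of an error of at least $\eta/2$ sum to at least $1-o(1)$. An interval as in (iii) contains both values with probability at least $1-2\alpha-o(1)$ under either prior. Since $\eta=n^{-r/(2r+1)}b^{O(1)}$, this proves (ii) and (iii).

To obtain a density when $r=2$, add independent uniform variables on $(0,b^{-7s})$ to the two coordinates in each $Q_s$. The gaps change by at most a factor $2$, and no time enters another window. Every member of $\cF_2$ is $4$-Lipschitz on $[1/4,\infty)$. Hence, for the subjects from $Q_s$, all cell probabilities change by $O(b^{-7s})=o(1/n)$, uniformly over $\cF_2$. This changes $H$, restricted to these subjects, by $o(1)$, and it changes the law of their data by $o(1)$ in total variation. The argument above therefore still applies.
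\end{proof}

\subsection{Proofs of the upper bounds}
Each $Y_A$ is a sum of independent Bernoulli variables with total mean $F(A)$. Chernoff's bound and the inequality $y\log(y/\mu)-y+\mu\ge(\sqrt y-\sqrt\mu)^2$ give
\begin{equation}\label{eq:chern}
\PP_F\big(|\sqrt{Y_A}-\sqrt{F(A)}|>y\big)\le2e^{-y^2}.
\end{equation}
Put $\lambda=4(z^2+\log n)\lesssim\log N$. With probability at least $1-1/n$, every $G\in\cC_1$ satisfies
\begin{equation}\label{eq:pass}
|\sqrt{G(A)}-\sqrt{F(A)}|\le\sqrt\lambda\qquad\text{for all }A\in\cA .
\end{equation}
Since $\omega_r\ge1/(6n)$, events of probability $O(1/n)$ contribute $O(1)$ to $W_r$. It is thus enough to bound $|G(x)-F(x)|/\omega_r(F,x)$, for all $G\in\cC_r$ and all $x$, outside such events.

For the concave case we need four lemmas, also proved in the appendix. Put $\ell=1+\log R$ and $d=R^{1/5}\ell^3$. Let $U$ be the uniform distribution on $(0,2)$, and define
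\[
\bar G=(1-1/R)G+U/R,\qquad\cG=\{\bar G:G\in\cF_2\}.
\]
Then $H^2(G,\bar G)\le2$ and $L(\bar G)\ge L(G)/4$. A member of $\cG$ has density between $1/(2R)$ and $R$ on $[1/R,1]$, and it gives mass at least $1/(2R^2)$ to every cell.

\begin{lem}\label{lem:prior}
Let $F\in\cF_2$. With $\PP_F$-probability at least $1-1/R$, we have $\int L\,d\Pi\ge e^{-O(d)}L(F)$.
\end{lem}

\begin{lem}\label{lem:lr}
Let $F\in\cF_2$. With $\PP_F$-probability $1-O(1/R)$, every $G\in\cG$ with $G(I)\ge F(I)/4$ for all $I$ satisfies $\log\{L(G)/L(F)\}\le-H^2(F,G)/4+O(d)$.
\end{lem}

\begin{lem}\label{lem:rect}
For $F,G\in\cG$, the cells can be partitioned into $O(\ell^3)$ rectangles, on each of which $G(I)/F(I)$ varies by at most a constant factor.
\end{lem}

\begin{lem}\label{lem:simple}
For $F,G\in\cF_2$ and $x>0$, there is $G'\in\cF_2$, pointwise between $F$ and $G$, such that $G'(x)=G(x)$ and $G'-F$ has $O(1)$ monotone pieces.
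\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By \eqref{eq:chern}, $\PP_F(F\notin\cC_1)\le\alpha/2$. Since $\EE_F\{\int L\,d\Pi/L(F)\}\le1$, the likelihood condition excludes $F$ with probability at most $\alpha/2$. So both bands are honest.

\emph{The case $r=2$.} Let $G\in\cC_2$, and apply Lemma \ref{lem:lr} to $G^\circ=(\bar F+\bar G)/2$. By Lemma \ref{lem:prior},
\[
L(G^\circ)\ge\tfrac14\sqrt{L(F)L(G)}\ge e^{-O(d)}L(F).
\]
Hence $H^2(F,G^\circ)\lesssim d$. As $H(\bar F,\bar G)\le4H(\bar F,G^\circ)$, we get $H^2(\bar F,\bar G)\lesssim d$.

Inequality \eqref{eq:conv} would now lose a factor $d$. The rectangles reduce this to $\sqrt d$. Take the partition of Lemma \ref{lem:rect} for $\bar F$ and $\bar G$. By \eqref{eq:pass} and the triangle inequality, each of its rectangles has $|\sqrt{\bar G(A)}-\sqrt{\bar F(A)}|\le\sqrt\lambda+2\sqrt2$. If $\bar G(A)\ge4\bar F(A)$, it follows that $\sum_{I\in A}|\bar G(I)-\bar F(I)|\lesssim\lambda$. Otherwise $\bar G(I)\lesssim\bar F(I)$ on $A$, and there
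\[
\{\bar G(I)-\bar F(I)\}^2/\bar F(I)\lesssim\big(\sqrt{\bar G(I)}-\sqrt{\bar F(I)}\big)^2 .
\]
Let $G_t=F+t(G-F)$ with $0<t\le1$. By \eqref{eq:elem},
\[
H^2(F,G_t)\lesssim1+H^2\big(\bar F,\bar F+t(\bar G-\bar F)\big)\lesssim1+t^2d+t\ell^4 .
\]
Take $1/t=\sqrt d+\ell^4\lesssim\sqrt d$ and apply \eqref{eq:conv} to $G_t$. This gives $|G(x)-F(x)|\lesssim\sqrt d\,\omega_2(F,x)$ for all $x$.

\emph{The case $r=1$.} Let $G$ satisfy \eqref{eq:pass}. The inspection times and $x$ cut $(0,\infty)$ into finitely many intervals, and only the masses of these matter. By a \emph{run} we mean a union of consecutive ones. We treat $\delta=F(x)-G(x)>0$; the other sign is its mirror image. Put $\mu=\min\{F(x),1-F(x)\}$ and $\omega=\omega_1(F,x)$.

Let $S^-$ be the shortest run ending at $x$ with $F(S^-)\ge\delta/4$, and $S$ the shortest run starting at $x$ with $G(S)\ge\delta/4$. Let $J$ be the interior of $S^-\cup S$. At inspection times $t\in J$ we have $F(t)\ge F(x)-\delta/4$ and $G(t)\le F(x)-3\delta/4$. So \eqref{eq:pass} for $A_J^-$ and $A_J^+$ gives
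\begin{equation}\label{eq:nJ}
n_J\le16\lambda(\mu+\delta)/\delta^2 .
\end{equation}

We form $F'$ from $F$ by moving mass $\eps\le\delta/4$ from $S^-$ to $S$. Only the $n_J$ subjects inspected in $J$ are affected. We bound $H^2(F,F')$ by \eqref{eq:elem}, adding the costs of removal and insertion. Changing the mass of a set $E$ by $\eps$, proportionally to $F$, costs at most $\eps^2/F(E)$ per subject. We remove the mass in this way, and we also insert it in this way if $F(S)\ge\delta/96$.

If $F(S)<\delta/96$, let $S^+$ be the union of $S$ and all cells that meet $S$ and have $F(I)<\delta/96$. Then $F(S^+)\le\delta/32$. The cover $A$ for $(S,S^+)$ has $G(A)\ge D\delta/4$ and $F(A)\le D\delta/16$, so $D\le16\lambda/\delta$ by \eqref{eq:pass}. Insert all the mass at a point of $S$ that lies in exactly $D$ cells contained in $S^+$. Every other cell through this point has $F(I)\ge\delta/96$. The cost is therefore at most $D\eps+96n_J\eps^2/\delta$. In both cases \eqref{eq:nJ} yields
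\[
H^2(F,F')\lesssim\lambda\mu\eps^2/\delta^3+\lambda\eps/\delta .
\]

Suppose that $\rho=\delta/\omega\ge8$, and take $\eps=2\omega$. Then $H(F,F')>1$, so that $1\lesssim\lambda\mu/(\rho^3\omega)+\lambda/\rho$. Moving mass proportionally from the heavier to the lighter side of $x$ shows that $\omega\ge\sqrt{\mu/(2n)}$. Thus $\mu/\omega\le\sqrt n$, and $\rho\lesssim\lambda+\lambda^{1/3}n^{1/6}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:easy}]
First let $r=1$ and $K_i=1$. In the previous proof, insert the mass immediately to the right of $x$. Both cells of an affected subject then have $F$-mass at least $3\mu/4$. By \eqref{eq:nJ}, $H^2(F,F')\lesssim n_J\min(\eps^2/\mu,\eps)\lesssim\lambda\eps/\delta$, and hence $\rho\lesssim\lambda$.

Now let $r=2$, let $G\in\cF_2$ satisfy \eqref{eq:pass}, and put $u=G'-F$ with $G'$ from Lemma \ref{lem:simple}. By \eqref{eq:conv}, it suffices to bound $H^2(F,G')$. Cut $(0,\infty)$ into $O(\log N)$ intervals on which $u$ has one sign, and on which each of $|u|$, $F$ and $1-F$ stays in $[0,1/N)$ or in one range $[2^k/N,2^{k+1}/N)$, $k\ge0$. The cells with $|u|<1/N$ at both endpoints contribute at most $2$. Charge each other cell to an endpoint at which $|u|$ is largest.

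Consider an interval $J$ of the partition with $c=\inf_J|u|\ge1/N$, and put $\phi=\sup_JF$. On $J$ the function $G-F$ has one sign and absolute value at least $c$. So \eqref{eq:pass} for $A_J^-$ gives $n_Jc\le\lambda+2\sqrt{\lambda n_J\phi}$, whence
\[
n_J\lesssim\lambda(c+\phi)/c^2 .
\]
At most $n_J$ cells of the form $(0,t]$ are charged to $J$, and by \eqref{eq:elem} each contributes $O(c^2/(c+\phi))$. Their total is $O(\lambda)$. The same holds for unbounded cells, with $A_J^+$ and $1-F$ in place of $A_J^-$ and $F$. If $K_i=1$ there are no other cells, and $H^2(F,G')\lesssim(\log n)^2$.

The inner cells with length in $(\gamma/2,\gamma]$ that are charged to $J$ contribute at most
\[
\Lambda(\gamma n_J+\log N)\min\{32c^2/(\beta\gamma),1\}\lesssim(\Lambda/\beta)\log N,
\]
because $n_Jc^2\lesssim\lambda$ and $\beta\le1$. Those of length at most $1/N$ contribute $O(\Lambda\log N)$. Summing over dyadic $\gamma$ and over $J$ completes the proof.
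\end{proof}

\section{Computational methods}
The data enter the definitions of $\cC_1$ and $\cC_2$ only through the values of $G$ at the inspection times. The count conditions, monotonicity and concavity are linear in these values, and $\log L$ is concave in them. So the endpoints of $B_1(x)$ are values of linear programmes of polynomial size. Given the marginal likelihood, those of $B_2(x)$ are values of finite-dimensional convex programmes.

The marginal likelihood may be replaced by any nonnegative unbiased Monte Carlo estimate. The band then remains honest, by the same use of Markov's inequality. Theorem \ref{thm:easy} also remains true, since it uses only the counts. The bound on $W_2$ in Theorem \ref{thm:upper} holds if the estimate satisfies the conclusion of Lemma \ref{lem:prior}.

\section{Appendix: proofs of technical results}
\subsection{Proof of Lemma \ref{lem:oracle}}
Write $\omega=\omega_r(F,x)$ and $c=(1-2\alpha)/2$. By convexity there is $G\in\cF_r$ with $H(F,G)\le c$ and $|G(x)-F(x)|\ge c^2\omega/2$. The total variation distance between $\PP_F$ and $\PP_G$ is at most $H(F,G)$. An honest interval therefore contains both $F(x)$ and $G(x)$ with $\PP_F$-probability at least $c$. This gives the lower bound.

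For the upper bound we use a test between convex hypotheses, as in Juditsky and Nemirovski (2009). For $k\ge1$ and a choice of sign, let $\mathcal K_k^\pm=\{G\in\cF_r:\pm(G(x)-F(x))>k\omega\}$. By \eqref{eq:conv}, $H^2(F,G)>k$ on this convex set. If it is nonempty, let $G^*$ maximise $\sum_I\sqrt{F(I)G(I)}$ over the closure of its vectors of cell probabilities. Let $V=\sqrt{L(F)/L(G^*)}$, with $V=0$ if $L(F)=0$.

Differentiate from $G^*$ towards $G\in\mathcal K_k^\pm$. This shows that no cell has $F(I)G(I)>0=G^*(I)$, and that
\[
\sum_{I:G^*(I)>0}G(I)\sqrt{F(I)/G^*(I)}\le\sum_I\sqrt{F(I)G^*(I)}\le n-k/2 .
\]
By independence and $y\le e^{y-1}$, both $\EE_GV$ and $\EE_FV^{-1}$ are at most $e^{-k/2}$. So rejecting $\mathcal K_k^\pm$ when $V>1$ has error probabilities at most $e^{-k/2}$.

Put $k_0=\lceil2\log(1/\alpha)\rceil$. Let $\hat k$ be the largest $k\ge k_0$ for which a nonempty $\mathcal K_k^\pm$ is not rejected, or $k_0$ if there is none. The interval $F(x)\pm(\hat k+1)\omega$ is honest, and $\EE_F\hat k\le k_0+2\sum_kke^{-k/2}\lesssim1$. \qed

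\subsection{Proof of Lemma \ref{lem:rigid}}
Write $F=F_a$ and $w=G-F$, and let $w[E]$ be the mean of $w$ over a finite set $E$. At a tight vertex, $F$ satisfies \eqref{eq:shape} with equality. Hence
\begin{equation}\label{eq:diode}
\sigma_vw[\In(v)]\le\sigma_vw[\Out(v)]\qquad\text{for tight }v\ne0 .
\end{equation}

Fix a sign $\sigma$. Form a random path $0=v_0,v_1,\dots,v_s$ by choosing at each step uniformly among the tight children of sign $\sigma$. For $k\le s$, let $I_k=(t,t']$ with $(t,t')$ uniform on $\Out(v_{k-1})\times\In(v_k)$. Let $I_{s+1}=(0,t]$ with $t$ uniform on $\Out(v_s)$. Given the path, the increment $w(I_k)$ has mean $w[\In(v_k)]-w[\Out(v_{k-1})]$, and $w(I_{s+1})$ has mean $w[\Out(v_s)]$. Telescoping with \eqref{eq:diode} gives
\begin{equation}\label{eq:tele}
\sigma w(y_s)\le\sum_{k=1}^{s+1}\EE|w(I_k)| .
\end{equation}

For large $s$ we have $(4/p)^s\le b$. So the path visits a given vertex at depth $k$ with probability at most $\{4/(pb)\}^k\le b^{1-k}$. Also $F(I_k)\le36b^kh\le b^{k-s}$ for $k\le s$, and $F(I_{s+1})\le1$. Thus, for all $k$ and $I$,
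\[
\PP(I_k=I)\,F(I)\le b^{1-s}.
\]
Every possible value $I$ is a cell of at least $\nu/2$ subjects from $Q_s$. With $e_I=|\sqrt{G(I)}-\sqrt{F(I)}|$, the sum of $e_I^2$ over the distinct values is therefore at most $8/\nu$. Since $|w(I)|\le2e_I\sqrt{F(I)}+e_I^2$, the Cauchy--Schwarz inequality gives
\[
\EE|w(I_k)|\le2(8b^{1-s}/\nu)^{1/2}+8/\nu\lesssim(b^{1-s}/\nu)^{1/2}.
\]
Insert this in \eqref{eq:tele} for both signs, and use $s=o(\sqrt b)$. \qed

\subsection{Proof of Lemma \ref{lem:hide}}
Subjects not drawn from $Q_s$ are inspected outside the window, so their law does not depend on $a$. Consider a subject whose pair belongs to $v$. Its three cell probabilities are those for the zero labelling, plus $\eta a_v(1,0,-1)$, or plus $\eta a_v(1,-1,0)$ if $v$ is a leaf. The entries that change are bounded below by an absolute constant.

Hence the data belonging to $v$ have a law $P_{v,y}$ that depends only on $y=a_v$, and
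\[
\frac{dP_{v,y}}{dP_{v,0}}=\prod_i(1+\eta y\varphi_i)=\sum_{j\ge0}(\eta y)^jE_j .
\]
Here the $\varphi_i$ are bounded, independent and centred under $P_{v,0}$, there are at most $8b\nu$ of them, and $E_j$ is their $j$-th elementary symmetric polynomial. By orthogonality, $E_j$ has second moment at most $(Cb\nu)^j$. For $|y|\le s+1$ and large $s$, the $j$-th term thus has $L_1(P_{v,0})$-norm at most $\{\sqrt C(s+1)b^{-5/2}\}^j\le b^{-j}$. Since the moments match, the total variation distances satisfy
\[
\Big\|\int P_{v,y}\,d\pi_v^1(y)-\int P_{v,y}\,d\pi_v^0(y)\Big\|\le b^{-s-1},\qquad\|P_{0,\theta}-P_{0,0}\|\le2/b .
\]

For $v\ne0$, consider the law of the data belonging to $v$ and its descendants. Call it $M_v^1$ given that $v'$ is tight, and $M_v^0$ given that it is not. The law $M_v^0$ is a product of mixtures over the measures $\pi^0$, so it depends neither on $\theta$ nor on $a_{v'}$. With $c$ running over the children of $v$,
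\[
M_v^1=\int P_{v,y}\otimes\bigotimes_cM_c^{1\{y=\theta\}}\,d\pi_v^1(y).
\]
Replace the laws for the children by $M_c^0$, and then $\pi_v^1$ by $\pi_v^0$. This gives
\[
\|M_v^1-M_v^0\|\le b^{-s-1}+\sum_c\|M_c^1-M_c^0\| .
\]
There are at most $2b^s$ vertices. So, for either $\theta$, the marginal law of the data is within $4/b$ of a law that does not depend on $\theta$. \qed

\subsection{An approximation lemma}
\begin{lem}\label{lem:net}
For each integer $1\le m\le2R$ there is a set $\cN_m\subset\cG$ with $\log|\cN_m|\lesssim m\ell^3$ and the following properties. Its members are piecewise linear on $[0,1]$, with $O(m\ell^2)$ kinks, none of them below $1/R$. For every $G\in\cG$ there is $G_m\in\cN_m$ with
\[
\max_I\Big|\log\frac{G_m(I)}{G(I)}\Big|\lesssim\frac1m,\qquad\sum_I\frac{\{G_m(I)-G(I)\}^2}{G(I)}\lesssim\frac R{m^4}.
\]
\end{lem}

\begin{proof}
Let $g$ be the density of $G$. Cut $[1/R,1]$ into $O(\ell)$ blocks inside which $g$ varies by at most a factor $2$. Put knots at $0$, at the ends of the blocks, and wherever $g$ crosses a power of $1+1/m$. In a block with right end $\tau$, also put knots at those points $\tau-(1+1/m)^{-k}$, $k\ge0$, that lie in the block at distance at least $R^{-6}$ from $\tau$. There are $O(m\ell^2)$ knots. Let $\tilde G\in\cG$ interpolate $G$ linearly at the knots and equal $G$ beyond $1$. On $[1/R,1]$ its slope is within a factor $1+1/m$ of $g$. So $\tilde G(I)$ is within that factor of $G(I)$.

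Let $t$ be an endpoint of a cell $I$, lying in a block with right end $\tau$. Let $\gamma$ be the infimum of $g$ inside this block. Then $\gamma(\tau-t)\le1$ and $G(I)\ge\gamma\min(|I|,\tau-t)$. The linear piece containing $t$ has length at most $(\tau-t)/m+2R^{-6}$. Hence
\[
|G(t)-\tilde G(t)|\lesssim\frac{\gamma(\tau-t)}{m^2}+\frac1{R^5m},\qquad
\frac{|G(t)-\tilde G(t)|^2}{G(I)}\lesssim\frac1{m^4}\Big(1+\frac1{|I|}\Big).
\]
Summing over the cells gives the second bound for $\tilde G$.

On $[0,1]$, each $\tilde G$ has the form $\sum_jc_j\min(t,\theta_j)$ with $O(m\ell^2)$ terms, $c_j\in[0,R]$ and $\theta_j\in[0,1]$. Discretising these parameters shows that the set of all $\tilde G$ contains an $R^{-6}$-net $\cN_m$ of the stated size, for the supremum norm on $[0,1]$. Passing to the net changes cell probabilities by a relative amount of at most $4R^{-4}$, which preserves both bounds.
\end{proof}

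\subsection{Proof of Lemma \ref{lem:prior}}
We make the prior mass argument of Jongbloed, van der Meulen and Pang (2019) quantitative. Let $F_m$ be the approximation of $\bar F$ from Lemma \ref{lem:net}, with $m=\lceil R^{1/5}\rceil$. We have $\{F(I)-\bar F(I)\}^2/\bar F(I)\le\{2F(I)+RU(I)\}/R^2$, and these terms sum to at most $2$. Therefore
\[
\EE_F\frac{L(F)}{L(F_m)}\le\exp\sum_I\frac{\{F(I)-F_m(I)\}^2}{F_m(I)}\le e^{O(d)} .
\]
By Markov's inequality, it remains to show that $\int L\,d\Pi\ge e^{-O(d)}L(F_m)$.

Continue the last linear piece of $F_m$ beyond $1$ until it reaches the value one. This changes no cell probability. Now $F_m$ is a mixture of $q=O(m\ell^2)$ uniform distributions on intervals $(0,\theta_j)$, with $\theta_j\in[1/R,3R]$. Cut $(0,\infty)$ into bins at the powers of $1+1/R$. Assign each $\theta_j$ to the bin just to the right of its own, and let $w_k$ be the total weight assigned to bin $V_k$. If $P(V_k)\ge w_k/(1+1/R)$ for all bins in use, the density of $F_P$ is at least $(1+1/R)^{-3}$ times that of $F_m$. Then $L(F_P)\ge e^{-3}L(F_m)$.

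Represent the masses of these bins and of their complement as normalised independent Gamma variables $\Gamma_k$ and $\Gamma_*$. All shape parameters are bounded above, and those of the bins are at least $e^{-O(\ell)}$. Put $\eps=1/\{R(q+1)\}$. The event above holds if $\Gamma_*\le\eps$ and $\Gamma_k\in[w_k+\eps/2,w_k+\eps]$ for all $k$. Each of these conditions has probability at least $e^{-O(\ell)}$. So the event has prior probability at least $e^{-O(q\ell)}\ge e^{-O(d)}$. \qed

\subsection{Proof of Lemma \ref{lem:lr}}
We use chaining, in the manner of Wong and Shen (1995). Let $m$ start at $m_0=\lceil R^{1/5}\rceil$ and double until it first reaches a value $m_1\ge R$. For any $G'$ we have $\EE_F\sqrt{L(G')/L(F)}\le e^{-H^2(F,G')/2}$. Apply Markov's inequality to all $G'\in\cN_{m_0}$, and note that $H^2(G,G_{m_0})\lesssim d$. With probability at least $1-1/R$, all $G\in\cG$ then satisfy
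\[
\log\frac{L(G_{m_0})}{L(F)}\le-H^2(F,G_{m_0})+O(d)\le-\tfrac12H^2(F,G)+O(d).
\]
At the other end of the chain, $\log\{L(G)/L(G_{m_1})\}\lesssim n/m_1\le1$.

For $m<m_1$, put $\xi_I=G_{2m}(I)/G_m(I)-1$. Since $\sum_IG_m(I)\xi_I=0$,
\[
\log\frac{L(G_{2m})}{L(G_m)}\le\sum_I\{\Delta_I-F(I)\}\xi_I+\sum_I\{F(I)-G_m(I)\}\xi_I .
\]
We have $|\xi_I|\lesssim1/m$ and $\sum_IG_m(I)\xi_I^2\lesssim R/m^4$. The assumption on $G$ gives $F(I)\lesssim G_m(I)$.

By the Cauchy--Schwarz inequality, the second sum is $O(H(F,G_m)\sqrt R/m^2)$. Added over $m$, these terms are at most $C\{H(F,G)+\sqrt d\}\sqrt d\le H^2(F,G)/4+O(d)$.

The first sum, grouped by subject, consists of independent centred variables of size $O(1/m)$, with total variance $O(R/m^4)$. At most $e^{O(m\ell^3)}$ pairs $(G_m,G_{2m})$ occur. By Bernstein's inequality, with probability at least $1-R^{-2}$ this sum is $O(\sqrt{R\ell^3/m^3}+\ell^3)$ for all of them. Adding over the $O(\ell)$ values of $m$ gives $O(R^{1/5}\ell^{3/2}+\ell^4)=O(d)$. \qed

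\subsection{Proof of Lemma \ref{lem:rect}}
Partition $[1/R,1]$ into $O(\ell)$ intervals inside which both densities vary by at most a factor $2$, and add the interval $\{0\}$. The cells with both endpoints in one such interval $J$ form a rectangle on which $G(I)/F(I)$ varies by at most a factor $4$.

Consider the cells $I=(t,t']$ with $t\in J$ and $t'\notin J$, and put $\tau=\sup J$. As $F(I)\ge1/(2R^2)$,
\[
F(I)\asymp\{F(\tau)-F(t)+R^{-2}\}+\{F(t')-F(\tau)+R^{-2}\},
\]
and likewise for $G$. Each bracket is a monotone function of one endpoint, with values in $[R^{-2},2]$. So the ranges of $t$ and of $t'$ can each be cut into $O(\ell)$ intervals on which the brackets for $F$ and for $G$ vary by at most a factor $2$. This gives $O(\ell^2)$ rectangles for each $J$. \qed

\subsection{Proof of Lemma \ref{lem:simple}}
If $G(x)\le F(x)$, take $G'=\min(F,\psi)$, where $\psi$ is a supporting line of $G$ at $x$. Then $G'$ lies between $F$ and $G$, and $G'-F$ is the minimum of zero and a convex function.

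Let $G(x)>F(x)$. We first define $G'$ on $[x,\infty)$. If $G(x)=1$, take $G'=1$. Otherwise the function $t\mapsto\{F(t)-G(x)\}/(t-x)$ is quasi-concave on $(x,\infty)$ and attains its maximum at some $\tau$. Let $y$ be the smaller of $\tau$ and the first point after $x$ at which $F=G$. Let $\psi$ be the line through $(x,G(x))$ and $(y,F(y))$. Put $G'=\psi$ on $[x,y]$ and $G'=\min(\psi,F)$ on $[y,\infty)$. This function is concave.

On $[x,y]$ we have $F\le\psi$ because $y\le\tau$, and $\psi\le G$ because $G(y)\ge F(y)$. If $y=\tau$, then $G'=F$ beyond $y$. If $y<\tau$, then $\psi$ extends a chord of $G$, so $\psi\ge G$ beyond $y$. In both cases $G'$ lies between $F$ and $G$, and $G'-F$ has $O(1)$ monotone pieces.

Use the mirrored construction on $[0,x]$, where $\tau=0$ is allowed. Near $x$, the function $G'$ is linear on either side and at most $G$, with equality at $x$. Hence it is concave across $x$. Being concave and between $F$ and $G$, it belongs to $\cF_2$. \qed

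\begin{thebibliography}{99}
\bibitem{BW} Banerjee, M. and Wellner, J. A. (2005). Confidence intervals for current status data. \emph{Scand. J. Statist.} 32, 405--424.
\bibitem{CL11} Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.
\bibitem{CL15} Cai, T. T. and Low, M. G. (2015). A framework for estimation of convex functions. \emph{Statist. Sinica} 25, 423--456.
\bibitem{CLX} Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. \emph{Ann. Statist.} 41, 722--750.
\bibitem{CHK} Cui, Y., Hannig, J. and Kosorok, M. (2021). A unified nonparametric fiducial approach to interval-censored data. arXiv:2111.14061.
\bibitem{DHS} Deng, H., Han, Q. and Sen, B. (2020). Inference for local parameters in convexity constrained models. arXiv:2006.10264.
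\bibitem{DL} Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19, 633--667.
\bibitem{D03} D\"umbgen, L. (2003). Optimal confidence bands for shape-restricted curves. \emph{Bernoulli} 9, 423--449.
\bibitem{DFJ04} D\"umbgen, L., Freitag, S. and Jongbloed, G. (2004). Consistency of concave regression with an application to current-status data. \emph{Math. Methods Statist.} 13, 69--81.
\bibitem{DFJ06} D\"umbgen, L., Freitag-Wolf, S. and Jongbloed, G. (2006). Estimating a unimodal distribution from interval-censored data. \emph{J. Amer. Statist. Assoc.} 101, 1094--1106.
\bibitem{GH} Groeneboom, P. and Hendrickx, K. (2016). Confidence intervals for the current status model. arXiv:1611.08299.
\bibitem{HS} Hengartner, N. W. and Stark, P. B. (1995). Finite-sample confidence envelopes for shape-restricted densities. \emph{Ann. Statist.} 23, 525--550.
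\bibitem{JMP} Jongbloed, G., van der Meulen, F. and Pang, L. (2019). Nonparametric Bayesian estimation of a concave distribution function with mixed interval censored data. arXiv:1909.00625.
\bibitem{JN} Juditsky, A. B. and Nemirovski, A. S. (2009). Nonparametric estimation by convex programming. \emph{Ann. Statist.} 37, 2278--2300.
\bibitem{KFP} Kim, S., Fay, M. P. and Proschan, M. A. (2018). Valid and approximately valid confidence intervals for current status data. arXiv:1805.06488.
\bibitem{LNS} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.
\bibitem{LP} Lyons, R. and Peres, Y. (2016). \emph{Probability on Trees and Networks}. Cambridge University Press.
\bibitem{Rob} Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. \emph{Ann. Math. Statist.} 41, 1397--1409.
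\bibitem{SY} Schick, A. and Yu, Q. (2000). Consistency of the GMLE with mixed case interval-censored data. \emph{Scand. J. Statist.} 27, 45--55.
\bibitem{SB} Sen, B. and Banerjee, M. (2007). A pseudolikelihood method for analyzing interval censored data. \emph{Biometrika} 94, 71--86.
\bibitem{WS} Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23, 339--362.
\end{thebibliography}

\end{document}
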